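# One Short Proof of the Cost Bounds for Locally Optimal Coactive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In coactive learning a solver learns a utility function from the corrections that an expert makes to its solutions. Goetschalckx, Fern and Tadepalli (2014) bounded the expert's average effort under two Perceptron updates and two Passive-Aggressive (PA) updates, with a separate calculation for each. We derive all four bounds from a single chain of inequalities, about as long as the classical proof for the Perceptron alone. The key observation is that the Perceptron and PA updates fix opposite sides of the same inequality. The proof keeps the original constants and improves the two PA rates from $O(1/\sqrt T)$ to $O(1/T)$.

## Introduction

Suppose an expert repairs the output of an automated solver one local change at a time, and the solver learns from these repairs. How much work will the expert have to do? Goetschalckx, Fern and Tadepalli (2014), hereafter GFT, posed this question within the coactive learning framework of Shivaswamy and Joachims (2012). Their main theorem answers it for four online algorithms.

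GFT follow the Perceptron argument of Block (1962) and Novikoff (1962), which compares the norm of the learned weights with their inner product with the true weights. They estimate both quantities for each algorithm, making eight estimates in all. The PA cases also require expanding the closed-form learning rate and proving a lower bound on the length of the update direction.

The shortest alternative we know combines two arguments. It keeps the Block–Novikoff proof for the Perceptrons, and for PA it tracks the squared distance to a scaled copy of the true weights, as in Crammer et al. (2006). That analysis, which has a cost-sensitive version, can be adapted to give the $O(1/T)$ rate here, so we do not regard the rate itself as a discovery. The two families have also been analyzed together through convex duality (Shalev-Shwartz and Singer 2007; Orabona, Crammer and Cesa-Bianchi 2015).

Our contribution is to show that PA needs neither its own calculation nor a more general framework. After a mistake, the margin reached by an update is at most a constant times its learning rate. A Perceptron prescribes the rate, so its margin is bounded above. A PA algorithm prescribes the margin, so its rate is bounded below. Both families therefore satisfy the same two inequalities, and one pass of the Block–Novikoff argument finishes the proof. In that pass we bound a weighted sum of learning rates without evaluating them, a device that appears in the analysis of MIRA by Crammer and Singer (2003).

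## Problem Setup

We use the model of GFT. A problem $x$ and a solution $y$ have a feature vector $\phi(x,y)$ with Euclidean norm at most $R$. The expert's utility is $U(x,y)=w^*\cdot\phi(x,y)$ for an unknown vector $w^*$.

In round $t=1,\dots,T$ the learner holds weights $w_t$, which define the estimate $\hat U_t(x,y)=w_t\cdot\phi(x,y)$. It receives a problem $x_t$, and its solver proposes a solution $y_t$. The expert applies $C_t\in\{0,1,2,\dots\}$ local operators to $y_t$ and arrives at $y_t'$. The number $C_t$ is the *cost* of the round.

**Assumption 1 (Locally Optimal Solver).** No single operator applied to $y_t$ increases $\hat U_t$.

**Assumption 2 (Local Expert Improvement).** Every operator that the expert applies increases $U$ by at least a fixed $\kappa>0$.

## Learning Algorithms

All four algorithms start at $w_1=0$ and keep their weights when $C_t=0$. When $C_t>0$ they perform the update

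$$
w_{t+1}=w_t+\lambda_t\Delta_t,\qquad \Delta_t=\phi(x_t,y_t')-\phi(x_t,y_t). \tag{1}
$$

We call $\lambda_t$ the *learning rate* and $w_{t+1}\cdot\Delta_t$ the *margin* of the update. Each algorithm prescribes one of the two.

**Perceptron (PER).** The rate is $\lambda_t=1$.

**Cost-Sensitive Perceptron (CSPER).** The rate is $\lambda_t=C_t$.

**Passive-Aggressive (PA).** The margin is a constant $M>0$. Equivalently, $\lambda_t=(M-w_t\cdot\Delta_t)/\|\Delta_t\|^2$.

**Cost-Sensitive PA (CSPA).** The margin is $C_t$. Equivalently, $\lambda_t=(C_t-w_t\cdot\Delta_t)/\|\Delta_t\|^2$.

## Cost Bounds

As in GFT, the analysis requires that the learner does not already prefer the expert's solution to its own.

**Assumption 3.** Whenever $C_t>0$, we have $\hat U_t(x_t,y_t')\le \hat U_t(x_t,y_t)$.

The main result follows, and Appendix A contains its complete proof.

**Theorem 1.** *Let $B=2R\|w^*\|/\kappa$. Under Assumptions 1–3, for every $T\ge1$,*

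$$
\begin{aligned}
\text{PER:}\quad & \frac1T\sum_{t=1}^T C_t\le \min\Big\{\frac{B}{\sqrt T},\ \frac{B^2}{T}\Big\},\\
\text{PA:}\quad & \frac1T\sum_{t=1}^T C_t\le \frac{B^2}{T},\\
\text{CSPER and CSPA:}\quad & \frac1T\sum_{t=1}^T C_t\le\frac1T\sum_{t=1}^T C_t^2\le \frac{B^2}{T}.
\end{aligned}
$$

Theorem 1 of GFT bounds the same quantities by $B/\sqrt T$ for PER, by $B^2/T$ for CSPER, and by $B^2/\sqrt T$ for PA and CSPA. Since $T\ge\sqrt T$, all four of their bounds follow.

Our conventions differ from theirs in two ways: GFT state Assumption 3 with a strict inequality, and they sum over rounds $0,\dots,T$ starting from $w_0=0$. Under those conventions $\hat U_0=0$ forces $C_0=0$ and $w_1=0$, so the statement as printed is a special case of ours. We allow ties because otherwise the weights could never leave zero.

GFT left open whether their slower rate for the PA algorithms was inherent or came from the analysis. It comes from the analysis. Their norm estimate uses the smallest possible value of $\|\Delta_t\|$, while their inner product estimate uses the largest. In our proof the same unevaluated sum appears in both estimates and cancels. Appendix B shows that the resulting bounds can hold with equality.

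## Conclusions

The four cost bounds rest on two properties shared by all the updates. Up to a common scale, the learning rate is at least that of the corresponding Perceptron, and the margin is at most the largest that this Perceptron could reach. Given these properties, the proof takes one telescoping sum for the norm, one sum for the inner product, and one use of the Cauchy–Schwarz inequality. It needs no lower bound on $\|\Delta_t\|$, no second potential function, and no parameter to optimize.

## Appendix A: Proof of Theorem 1

*Proof.* Throughout, $t$ ranges over the rounds in $\{1,\dots,T\}$ with $C_t>0$. The other rounds change neither the weights nor the total cost, and we may assume that at least one update occurs. The feature bound, Assumption 2 summed over the expert's $C_t$ operators, and Assumption 3 give, respectively,

$$
\|\Delta_t\|\le 2R,\qquad w^*\cdot\Delta_t\ge\kappa C_t,\qquad w_t\cdot\Delta_t\le0. \tag{2}
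$$

In particular $\Delta_t\neq0$, $R>0$, and all four learning rates are positive.

Put $a_t=1$ for PER and PA, and $a_t=C_t$ for CSPER and CSPA. Costs are integers, so $a_t\le C_t$. Multiplying all the $w_t$ and $\lambda_t$ of a completed run by one positive constant, with $\Delta_t$ and $C_t$ held fixed, preserves (1) and (2). For PA and CSPA we may therefore take the prescribed margin to be $4R^2a_t$.

**The shared inequality.** By (1) and (2),

$$
w_{t+1}\cdot\Delta_t\;=\;w_t\cdot\Delta_t+\lambda_t\|\Delta_t\|^2\;\le\;4R^2\lambda_t .
$$

The PA algorithms set the left side to $4R^2a_t$, and the Perceptrons set the right side to $4R^2a_t$. Either way,

$$
w_{t+1}\cdot\Delta_t\le 4R^2a_t\qquad\text{and}\qquad a_t\le\lambda_t. \tag{3}
$$

**Summing.** Telescoping differences of squares from $w_1=0$, and then using (2) and (3), we get

$$
\|w_{T+1}\|^2=\sum_t\lambda_t\,(w_t+w_{t+1})\cdot\Delta_t\;\le\;4R^2\sum_t\lambda_ta_t .
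$$

Let $L=\sum_t\lambda_tC_t>0$. Since $w_{T+1}=\sum_t\lambda_t\Delta_t$, (2) and Cauchy–Schwarz give $\kappa L\le w^*\cdot w_{T+1}\le\|w^*\|\,\|w_{T+1}\|$. Hence

$$
L^2\;\le\;B^2\sum_t\lambda_ta_t\;\le\;B^2L. \tag{4}
$$

Thus $L\le B^2$, and $a_t\le\lambda_t$ yields $\sum_t a_tC_t\le B^2$. This says that $\sum_tC_t\le B^2$ for PER and PA, and that $\sum_tC_t\le\sum_tC_t^2\le B^2$ for CSPER and CSPA. For PER, where $\lambda_t=a_t=1$, the first inequality in (4) also gives $\sum_tC_t\le B\sqrt T$. Dividing by $T$ proves the theorem. $\square$

## Appendix B: Tightness of the Bounds

The proof above does not depend on this appendix. We use the orthogonal example of Shivaswamy and Joachims (2012), which GFT also mention as a worst case for their $O(1/T)$ bound.

Let $x_t=e_t$ be the $t$-th standard basis vector of $\mathbb R^T$. The solutions are $y=\pm1$, the features are $\phi(x,y)=Ryx$, and the only operator flips the sign of $y$. Take $w^*=\frac{\kappa}{2R}(1,\dots,1)$, so that $B^2=T$. The solver returns $+1$ if $w_t\cdot x_t>0$ and $-1$ otherwise.

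Under any of the four algorithms, $w_t$ lies in the span of $e_1,\dots,e_{t-1}$. The solver therefore returns $-1$, and the expert flips it once, gaining exactly $\kappa$. Assumptions 1–3 hold and $C_t=1$ in every round. Consequently

$$
\sum_{t=1}^TC_t=\sum_{t=1}^TC_t^2=T=B^2=B\sqrt T,
$$

and every inequality in Theorem 1 is an equality.
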